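# Non-Hermitian Brownian Motion in a Moving Cage: from Fermions in the Plane to Analytic Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex $N\times N$ matrix with independent Brownian entries is killed when an eigenvalue leaves $\sqrt t\,K$, where $K$ is a bounded open subset of the plane. We bound the decay exponent of its survival probability at large $N$. Up to constant factors, and additive terms depending only on the radius of $K$, the exponent divided by $N^2$ lies between $\gamma(\overline K)^{-2}$ and $\mathrm{Cap}(K)^{-2}$. Here $\gamma$ is analytic capacity and $\mathrm{Cap}$ is Newtonian capacity. This determines the order of the exponent for small neighbourhoods of Ahlfors regular sets of dimension $s\in(0,2)$, $s\neq1$. In dimension one a logarithmic gap remains.

The same capacities govern the spectra of operators with finite free Fisher information $\Phi$. Every compact set of positive Newtonian capacity contains the spectrum of such an operator, so its Brown measure can be singular, and even of dimension one. Conversely, the Brown measure of every Connes-embeddable operator satisfies $\mu(E)^3\leqslant C\,\Phi\,\gamma(E)^2$ for compact $E$. No smaller dimension occurs in that class.

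## Introduction

An ecosystem near equilibrium is stable while the eigenvalues of its interaction matrix stay on one side of a line [3]. If the interactions drift randomly, one must ask how long a spectrum can remain inside a prescribed region.

For Hermitian matrices, this question is solved in Chapter II of Gautié's thesis [1], after [2]. The Dyson Brownian motion survives below a square-root boundary with a probability that decays as a power of time. The exponent is a ground-state energy of free fermions on the line. In that mapping, confining the spectrum to a small set $K\subset\mathbb R$ costs of order $N^2/|K|^2$, the Thomas–Fermi energy of the gas.

Non-Hermitian evolutions appear in Section III.3 of [1], through the Hamilton–Jacobi description of their typical behaviour [4]. Their eigenvalues are not autonomous, since they diffuse at rates set by the eigenvector overlaps [5, 6]. Typical fluctuations of this process have been studied recently [7, 8]. For survival, the only general bound known to us is the static one recalled in (3) below, which sees logarithmic energy only.

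The same question has a form in free probability. Voiculescu's Fisher information of a self-adjoint variable with density $\rho$ is a multiple of $\int\rho^3$, which is again the Thomas–Fermi energy [9]. In particular, finite information forces absolute continuity. For non-normal operators, Śniady bounded the free entropy using the logarithmic energy of the Brown measure [11]. Absolute continuity is known after adding a free circular element [13], and recent work treats polynomials in semicircular elements [14]. We know of no earlier result deciding whether finite Fisher information alone forces it.

The goal of this article is to find what replaces the length $|K|$ in the plane. The answer involves two capacities which both scale as lengths, so that area plays no role.

The outline is as follows. Section I defines the model and states the results. Section II proves the lower bounds by a mapping to fermions in the plane, which becomes an inequality. Section III proves the upper bound with a trial wavefunction. Section IV passes to free probability.

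Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## I. A vicious boundary in the complex plane

We first turn the survival problem into a ground-state problem, following the two steps used in [1]. We then introduce the capacities and state the theorems.

### I.1 Lamperti and quantum mappings

Equip $\mathbb C^{N\times N}$ with the norm $\|X\|^2=\operatorname{Tr}X^*X$. Let $X_t$ have independent complex Brownian entries, with $X_0=0$ and $\mathbb E|X_{t,jk}|^2=t/N$. For an open set $K$, define

$$\Omega_N(K)=\{X:\operatorname{spec}X\subset K\},\qquad S(t)=\mathbb P\big(\operatorname{spec}X_u\subset\sqrt u\,K\ \text{ for all }u\in[1,t]\big).$$

A *wavefunction* is a real $\psi\in H^1(\mathbb C^{N\times N})$ with $\int\psi^2=1$. We write $\mathbb E_\psi$ for expectation under $\psi^2\,dX$, and

$$\Phi(\psi)=N^{-3}\int|\nabla\psi|^2\,dX .$$

This is a normalised Fisher information, equal to $1$ for the Ginibre matrix $X_1$.

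The process $e^{-v/2}X_{e^v}$ is a stationary Ornstein–Uhlenbeck process. Its density is $p\propto e^{-N\|X\|^2}$ and its Dirichlet form is $\frac1{4N}\int|\nabla f|^2p$. Let $\beta_N(K)$ be the bottom of the Dirichlet spectrum of this form on $\Omega_N(K)$. Then

$$S(t)=t^{-\beta_N(K)+o(1)}\qquad(t\to\infty).$$

The upper bound is the spectral theorem. For the lower bound, compare the constant function with a nonnegative compactly supported trial function and apply Jensen's inequality. Setting $\psi=f\sqrt p$ gives

$$\boxed{\ \beta_N(K)=\frac{N^2}{4}\,\inf_\psi\Big[\Phi(\psi)+\frac1N\mathbb E_\psi\|X\|^2-2\Big]\ }\tag{1}$$

where the infimum is over wavefunctions in $H^1_0(\Omega_N(K))$.

We study the kinetic term through three ground-state energies.

- $\mathcal E_N(K)$ is the infimum of $\Phi(\psi)$ over the same wavefunctions.
- $\mathcal E_N^{\rm ov}(K)$ is this infimum under the further constraint $\mathbb E_\psi\mathcal O\leqslant2$. Here $\mathcal O=\frac1N\sum_j\mathcal O_{jj}$ is the mean overlap, and $\mathcal O_{jj}\geqslant1$ is the squared norm of the $j$-th spectral projector.
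- $\mathcal E_N^{\rm gas}(K)$ is the analogous energy for the planar Dyson gas [22], which has no eigenvectors. With $\Delta$ the Vandermonde determinant,

$$\mathcal E_N^{\rm gas}(K)=N^{-3}\inf_{u\in C_c^\infty(K^N;\,\mathbb R)}\frac{\int|\nabla u|^2|\Delta(\lambda)|^2d\lambda}{\int u^2|\Delta(\lambda)|^2d\lambda}.\tag{2}$$

The Gaussian logarithmic Sobolev inequality and Jensen's inequality give the static bound

$$\beta_N(K)\geqslant-\tfrac14\log\mathbb P(\operatorname{spec}X_1\subset K).\tag{3}$$

By the large deviation principle for the circular law [24], this is at least $c_KN^2$ for large $N$ whenever $\overline K$ does not contain the unit disc.

### I.2 Two capacities

Write $\mathfrak g_\nu(z)=\int d\nu(w)/(z-w)$ for a finite complex measure $\nu$, and $\|\nu\|$ for its total variation. For compact $E\subset\mathbb C$, the analytic and Newtonian capacities are

$$\gamma(E)=\sup_f\,\lim_{z\to\infty}|zf(z)|,\qquad \frac1{\mathrm{Cap}(E)}=\inf_\mu\iint\frac{d\mu(z)\,d\mu(w)}{|z-w|}.$$

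Here $f$ is holomorphic off $E$, with $|f|\leqslant1$ and $f(\infty)=0$, and $\mu$ is a probability measure on $E$. For other sets, take the supremum over compact subsets.

Classically, $\gamma$ is at most the one-dimensional Hausdorff content, and it is continuous along decreasing sequences of compact sets. We also use three theorems of Tolsa [19, 20].

- **(T1)** Every compact $E$ supports a positive measure $\mu$ with $\mu(E)\geqslant c\gamma(E)$ and $|\mathfrak g_\mu|\leqslant1$ almost everywhere in $\mathbb C$.
- **(T2)** For Borel sets, $\gamma(E\cup F)\leqslant C(\gamma(E)+\gamma(F))$.
- **(T3)** For $u>0$, $\gamma(\{z\notin\operatorname{supp}\nu:|\mathfrak g_\nu(z)|\geqslant u\})\leqslant C\|\nu\|/u$.

### I.3 Results

We write $f\lesssim a_N\lesssim g$ when $cf\leqslant\liminf a_N$ and $\limsup a_N\leqslant Cg$ as $N\to\infty$.

**Theorem 1.** *For every nonempty bounded open set $K\subset\mathbb C$,*

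$$\boxed{\begin{aligned}\gamma(\overline K)^{-2}&\lesssim\mathcal E_N^{\rm gas}(K)\lesssim\gamma(K)^{-2},\\ \gamma(\overline K)^{-2}&\lesssim\mathcal E_N(K)\lesssim\mathrm{Cap}(K)^{-2},\\ \mathrm{Cap}(\overline K)^{-2}&\lesssim\mathcal E_N^{\rm ov}(K)\lesssim\mathrm{Cap}(K)^{-2}.\end{aligned}}$$

*If $K\subset\{|z|\leqslant\varrho\}$, the survival exponent satisfies*

$$\frac{c}{\gamma(\overline K)^2}-\frac12\leqslant\liminf\frac{\beta_N(K)}{N^2}\leqslant\limsup\frac{\beta_N(K)}{N^2}\leqslant\frac{C}{\mathrm{Cap}(K)^2}+\varrho^2 .\tag{4}$$

Let $E^\varepsilon$ be the open $\varepsilon$-neighbourhood of a compact set $E$. Recall that $E$ is Ahlfors $s$-regular if it carries a measure giving mass comparable to $r^s$ to each disc of radius $r\leqslant\operatorname{diam}E$ centred on $E$.

**Corollary 2.** *Let $E$ be a nonempty compact subset of the closed unit disc.*

*(a) Suppose $E$ is Ahlfors $s$-regular, with $0<s<2$ and $s\neq1$. For small $\varepsilon$, the lower and upper limits of $\beta_N(E^\varepsilon)/N^2$ are comparable to $\varepsilon^{-2\max(1-s,0)}$, with constants depending on $E$.*

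*(b) For any $E$ and any $\varepsilon<1/2$, the upper bound on $\mathcal E_N(E^\varepsilon)$ in Theorem 1 is at most $C\log^2(1/\varepsilon)$ times the lower bound.*

Now let $x$ belong to a von Neumann algebra with a faithful normal tracial state $\tau$. Its Brown measure $\mu_x$ is defined by $\int\log|z-w|\,d\mu_x(w)=\tau(\log|x-z|)$ [16].

Let $\partial$ be the derivation on noncommutative $*$-polynomials with $\partial x=1\otimes1$ and $\partial x^*=0$. The free Fisher information $\Phi(x)\in[0,\infty]$ is the smallest constant such that

$$|\tau\otimes\tau(\partial P)|^2\leqslant\Phi(x)\,\tau(P^*P)\qquad\text{for all }P=P(x,x^*).\tag{5}$$

It is half the quantity $\Phi^*(x,x^*)$ of [10]. We call $x$ *embeddable* if it is a limit in $*$-moments of matrices with uniformly bounded operator norms. This is Connes embeddability of $W^*(x)$.

**Theorem 3.** *Let $E\subset\mathbb C$ be compact.*

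*(a) If $\mathrm{Cap}(E)>0$, there is an embeddable $x$ with $\operatorname{spec}x\subset E$ and $\Phi(x)\leqslant C\,\mathrm{Cap}(E)^{-2}$.*

*(b) If $x$ is embeddable and $\Phi(x)<\infty$, then*

$$\boxed{\ \mu_x(E)^3\leqslant C\,\Phi(x)\,\gamma(E)^2 .\ }$$

For example, take a corner Cantor set whose $k$-th generation has $4^k$ squares of side comparable to $k^24^{-k}$. It has dimension one, and its natural measure has energy of order $\sum k^{-2}<\infty$. By (a), it contains the spectrum of an operator with finite free Fisher information. By (b), the Brown measure of an embeddable operator with finite information gives no mass to sets of zero length.

## II. Mapping to fermions in the plane

On the line, multiplication by the Vandermonde determinant turns a matrix wavefunction into a fermionic one. In the plane, it does so for the diagonal part of the kinetic energy. This section draws the lower bounds from that observation.

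We use the Schur decomposition $X=U(\Lambda+T)U^*$, with $U$ unitary, $\Lambda=\operatorname{diag}(\lambda_j)$ and $T$ strictly upper triangular. Lebesgue measure is the image of a multiple of $|\Delta(\lambda)|^2\,d\lambda\,dT\,dU$ [23, Chapter 15]. Set

$$g_j=\sum_{k\neq j}\frac1{\lambda_j-\lambda_k},\qquad\mathcal V(\lambda)=\sum_j|g_j|^2 .$$

The potential $\mathcal V$ is that of the planar Calogero model, whose link with complex matrices was noted in [21].

### II.1 A Hardy inequality

**Lemma 4.** *For real $u\in C_c^\infty(\mathbb C^N)$, one has $\int|\nabla u|^2|\Delta|^2\geqslant\int\mathcal V u^2|\Delta|^2$. For every wavefunction,*

$$\boxed{\ \Phi(\psi)\geqslant N^{-3}\,\mathbb E_\psi\mathcal V .\ }\tag{6}$$

*Proof.* Since $u$ is real and $\Delta$ is holomorphic,

$$\int|\nabla u|^2|\Delta|^2=4\sum_j\int|\bar\partial_j(u\Delta)|^2=\int|\nabla(u\Delta)|^2\geqslant\int u^2|\Delta|^2\,|\nabla\arg\Delta|^2 .$$

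Moreover $|\nabla\arg\Delta|^2=\mathcal V$, which proves the first claim.

For $\psi\in C_c^\infty$, apply this to $u(\lambda)=\psi(U(\Lambda+T)U^*)$ at fixed $U$ and $T$. The map $\lambda\mapsto U\Lambda U^*$ is an isometry, so $|\nabla u|\leqslant|\nabla\psi|$. Integrating over $U$ and $T$ gives (6). Density and Fatou's lemma extend it to $H^1$. ∎

### II.2 Analytic capacity

**Lemma 5.** *Let $\mu$ be a positive measure of mass $m>0$, and $\nu$ a complex measure, both carried by a compact set $E$. If $\mathfrak g_\mu^2=\mathfrak g_\nu$ off $E$, then $m^2\leqslant C\|\nu\|\,\gamma(E)$.*

*Proof.* For $u>0$, the set $F=E\cup\{z\notin E:|\mathfrak g_\mu(z)|\geqslant u\}$ is compact. The function $\mathfrak g_\mu/u$ is admissible in the definition of $\gamma(F)$. By (T2) and (T3), there is an absolute constant $C_0$ with

$$m/u\leqslant\gamma(F)\leqslant C_0\big(\gamma(E)+\|\nu\|/u^2\big).$$

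Since $m>0$, we have $\nu\neq0$. Take $u=2C_0\|\nu\|/m$. ∎

Consider configurations of $N$ distinct points of $\overline K$, along a sequence on which $\mathcal V/N^3\to v<\infty$. Partial fractions give

$$\Big(\frac1N\sum_j\frac1{z-\lambda_j}\Big)^2=\frac1{N^2}\sum_j\frac1{(z-\lambda_j)^2}+\frac2{N^2}\sum_j\frac{g_j}{z-\lambda_j}.$$

The measure $2N^{-2}\sum_j g_j\delta_{\lambda_j}$ has total variation at most $2(\mathcal V/N^3)^{1/2}$. Passing to a subsequence yields a probability measure $\mu$ and a complex measure $\nu$ on $\overline K$. They satisfy $\mathfrak g_\mu^2=\mathfrak g_\nu$ off $\overline K$ and $\|\nu\|\leqslant2\sqrt v$. Lemma 5 therefore gives

$$\liminf_{N\to\infty}\ N^{-3}\inf_{\overline K^N}\mathcal V\geqslant c\,\gamma(\overline K)^{-2}.$$

With Lemma 4, this proves the lower bounds on $\mathcal E_N^{\rm gas}$ and $\mathcal E_N$. By (1), it also proves the lower bound in (4).

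For the gas, the bound can be reversed. Apply (T1) to a compact subset of $K$ of analytic capacity at least $\gamma(K)/2$, then mollify and normalise. This gives a smooth probability density $\rho$, compactly supported in $K$, with $|\mathfrak g_\rho|\leqslant C/\gamma(K)$.

Choose points $z_j\in\operatorname{supp}\rho$ whose empirical measure tends to $\rho$ and which are separated by $4r$, with $r=c_\rho N^{-1/2}$. Fix a smooth bump $\chi\geqslant0$ supported in the open unit disc. In (2), use

$$u=|\Delta|^{-1}\prod_j\chi\big((\lambda_j-z_j)/r\big).$$

The Rayleigh quotient is at most $2\sup\mathcal V+CN/r^2$, where the supremum is over the support of $u$. By separation, the points within distance $\delta$ of $\lambda_j$ contribute $O_\rho(\delta)$ to $g_j/N$. Hence $g_j/N-\mathfrak g_\rho(\lambda_j)\to0$ uniformly, and $\mathcal E_N^{\rm gas}(K)\lesssim\gamma(K)^{-2}$.

### II.3 Overlaps and Newtonian energy

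**Lemma 6.** *Every wavefunction with $\mathbb E_\psi\mathcal O<\infty$ satisfies*

$$\Phi(\psi)\;\mathbb E_\psi[\mathcal O-1]\geqslant\Big(\frac1{N^2}\,\mathbb E_\psi\sum_{i<j}\frac1{|\lambda_i-\lambda_j|}\Big)^2 .$$

*Proof.* Let $w_j\in\mathbb C^{j-1}$ be the $j$-th column of $T$. Let $Y$ be the leading block of $\Lambda+T$ of size $j-1$, and put $M=(\lambda_j-Y)^{-1}$.

The right eigenvector for $\lambda_j$ is $(Mw_j,1,0,\dots,0)$. The dual left eigenvector has $j$-th coordinate $1$. Thus $|Mw_j|^2\leqslant\mathcal O_{jj}-1$.

Fix every variable except $w_j$, and consider the vector field $|M|w_j$, where $|M|=(M^*M)^{1/2}$. Its length is $|Mw_j|$ and its divergence is $2\operatorname{Tr}|M|$. Weyl's inequality gives $\operatorname{Tr}|M|\geqslant\sum_{i<j}|\lambda_i-\lambda_j|^{-1}$. Integrating by parts in $w_j$, and then over the other Schur variables, we obtain

$$\mathbb E_\psi\sum_{i:\,i<j}\frac1{|\lambda_i-\lambda_j|}\leqslant\int|\psi|\,|\nabla_{w_j}\psi|\,(\mathcal O_{jj}-1)^{1/2}.$$

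Sum over $j$, apply Cauchy–Schwarz, and use $\sum_j|\nabla_{w_j}\psi|^2\leqslant|\nabla\psi|^2$. ∎

By lower semicontinuity of the energy, the minimum of $N^{-2}\sum_{i\neq j}|\lambda_i-\lambda_j|^{-1}$ over $\overline K^N$ has lower limit at least $1/\mathrm{Cap}(\overline K)$. The lower bound on $\mathcal E_N^{\rm ov}$ follows.

## III. A trial wavefunction

We now construct a random matrix whose eigenvalues lie within $O(1/N)$ of prescribed points, while its normalised Fisher information stays bounded. It is triangular and Gaussian in its Schur basis, like the models of Dykema and Haagerup [17]. Here, however, the variance of an entry is proportional to the distance between the two eigenvalues it couples.

**Proposition 7.** *Let $E$ be compact with $\mathrm{Cap}(E)>0$, and let $N\geqslant2$. There is a smooth wavefunction with*

$$\Phi(\psi)\leqslant C\,\mathrm{Cap}(E)^{-2},\qquad\mathbb E_\psi\mathcal O\leqslant2,$$

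*supported on matrices whose eigenvalues are within $\mathrm{Cap}(E)/(32N)$ of $E$.*

### III.1 Positions of the eigenvalues

Put $A=8N/\mathrm{Cap}(E)$. We claim that there are points $z_1,\dots,z_N\in E$ whose distances $d_{jk}=|z_j-z_k|$ satisfy

$$|j-k|\leqslant A\,d_{jk},\qquad\sum_{k\neq j}\frac1{d_{jk}}\leqslant A .\tag{7}$$

This is a discrete form of the classical projection argument. Let $I=1/\mathrm{Cap}(E)$ and $n=2N$. Sampling from the equilibrium measure gives $n$ distinct points with $\sum_{i\neq j}|z_i-z_j|^{-1}\leqslant n^2I$.

In a uniformly random direction, two points at distance $d$ have projections closer than $h$ with probability at most $h/d$. Take $h=1/(2nI)$. In some direction, at most $n/4$ unordered pairs are that close.

Delete one point from each such pair. Also delete the points $z_j$ with $\sum_{i\neq j}|z_i-z_j|^{-1}>4nI=A$, of which there are at most $n/4$. At least $N$ points remain. Keep $N$ of them and order them by their projections. This gives (7).

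The triangle inequality and (7) imply, for $j<k$,

$$\sum_{j<p<k}\frac{d_{jp}}{d_{pk}}\leqslant2A\,d_{jk},\qquad\sum_{j<p<k}\frac{d_{pk}}{d_{jp}}\leqslant2A\,d_{jk}.\tag{8}$$

### III.2 Definition and gradient

Set $r=1/(4A)$, $a=128A$ and $s_{jk}=d_{jk}/a$. Suppose $X$ has exactly one eigenvalue $\lambda_j$ in each disc $|z-z_j|<r$. Take its Schur form in that order, write $T=(t_{jk})$, and define

$$\boxed{\ \psi(X)\propto\frac1{|\Delta(\lambda)|}\prod_j\chi\Big(\frac{\lambda_j-z_j}{r}\Big)\exp\Big(-\sum_{j<k}\frac{|t_{jk}|^2}{2s_{jk}}\Big).\ }\tag{9}$$

Set $\psi=0$ elsewhere. This function is smooth and invariant under unitary conjugation.

Under $\psi^2dX$, all the $\lambda_j$ and $t_{jk}$ are independent, and $t_{jk}$ is complex Gaussian with variance $s_{jk}$. On the support of $\psi$,

$$d_{jk}/2\leqslant|\lambda_j-\lambda_k|\leqslant3d_{jk}/2 .$$

Let $\xi=-\nabla\log\psi$, viewed as a matrix through the scalar product $\operatorname{Re}\operatorname{Tr}\xi^*dX$. We must show that $\mathbb E\|\xi\|^2\leqslant CNA^2$. By invariance we may take $X=\Lambda+T$.

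The strictly upper part of $\xi$ is $B=(t_{jk}/s_{jk})$. The diagonal entry $\xi_{jj}$ is $\bar g_j$ minus the logarithmic gradient of the $j$-th bump. Since $|g_j|\leqslant2A$, we get from (7)

$$\mathbb E\|B\|^2+\mathbb E\sum_j|\xi_{jj}|^2\leqslant CNA^2 .\tag{10}$$

The lower part of $\xi$ is determined by unitary invariance. Write $X=R\Lambda L$, with $R$ unipotent upper triangular and $L=R^{-1}$. Put $f=\operatorname{diag}(\bar\xi_{jj})$ and $F=RfL$. Then $F$ commutes with $X$, and

$$\xi^*=B^*+F+Z$$

for a strictly upper triangular matrix $Z$.

Invariance says that $[X,\xi^*]$ is Hermitian. The strictly upper part of this identity reads

$$[X,Z]=W^0+W^>+W^<,\tag{11}$$

where, for $j<k$,

$$W^0_{jk}=(\bar\lambda_k-\bar\lambda_j)\frac{t_{jk}}{s_{jk}},$$

$$W^>_{jk}=\sum_{p>k}t_{jp}\bar t_{kp}\Big(\frac1{s_{jp}}-\frac1{s_{kp}}\Big),\qquad W^<_{jk}=\sum_{p<j}\bar t_{pj}t_{pk}\Big(\frac1{s_{pj}}-\frac1{s_{pk}}\Big).$$

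It remains to bound $F$ and $Z$. From now on we condition on $\lambda$, and all estimates are uniform in $\lambda$.

### III.3 Expansion in paths

Call a random strictly upper triangular matrix $M$ *local* if $M_{jk}$ depends only on the $t_{pq}$ with $j\leqslant p<q\leqslant k$. Call it a *path matrix* if $M_{jk}$ is a deterministic linear combination of monomials $t_{jp_1}t_{p_1p_2}\cdots t_{p_mk}$. Path matrices are local. Define

$$\|M\|_+^2=\max_{j<k}\frac{\mathbb E|M_{jk}|^2}{d_{jk}},\qquad\|M\|_-^2=\max_{j<k}\,d_{jk}\,\mathbb E|M_{jk}|^2,\qquad(\mathcal DM)_{jk}=\frac{M_{jk}}{\lambda_j-\lambda_k}.$$

Then $\|\mathcal DM\|_-\leqslant2\|M\|_+$.

If $M$ is local, row $j$ of $T$ is independent of the entries $M_{pk}$ with $p>j$. Hence $\mathbb E|(TM)_{jk}|^2=\sum_ps_{jp}\mathbb E|M_{pk}|^2$. The same argument applies to $MT$, using columns. By (8) and $2A/a=1/64$,

$$\|TM\|_+\leqslant\tfrac18\|M\|_-,\qquad\|MT\|_+\leqslant\tfrac18\|M\|_-.\tag{12}$$

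**Inverting the commutator.** On strictly upper triangular matrices, the inverse of $[X,\cdot\,]$ is the finite sum

$$\mathcal S=\sum_{\ell\geqslant0}\big(-\mathcal D[T,\cdot\,]\big)^\ell\,\mathcal D .$$

Every term preserves locality, so (12) gives $\|\mathcal SM\|_-\leqslant4\|M\|_+$. With (7), this yields

$$\mathbb E\|\mathcal SM\|^2\leqslant8NA\,\|M\|_+^2\qquad\text{for local }M.\tag{13}$$

**Eigenvectors.** The equation $XR=R\Lambda$ gives $R=\sum_{\ell\geqslant0}R_\ell$, with $R_0=1$ and $R_\ell=-\mathcal D(TR_{\ell-1})$. For $\ell\geqslant1$, $R_\ell$ is a path matrix whose monomials have degree $\ell$. The matrix $L$ has a similar expansion, with $T$ acting on the right. Since $\|T\|_+=a^{-1/2}$, (12) gives

$$\|R_\ell\|_-\leqslant8\cdot4^{-\ell}a^{-1/2}\ \ (\ell\geqslant1),\qquad\|R-1\|_-\leqslant3a^{-1/2},\qquad\|L-1\|_-\leqslant3a^{-1/2}.\tag{14}$$

Column $j$ of $R$ and row $j$ of $L$ are independent, and $\mathcal O_{jj}$ is the product of their squared norms. Therefore $\mathbb E\,\mathcal O_{jj}\leqslant(1+9A/a)^2\leqslant2$.

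Let $M$ be a path matrix, or the matrix $fL$. In $\sum_p(R_\ell)_{jp}M_{pk}$, the index $p$ is the vertex reached by the path after $\ell$ steps. Different $p$ thus give different monomials, which are orthogonal. The two factors of each term are independent, so

$$\mathbb E|(R_\ell M)_{jk}|^2=\sum_p\mathbb E|(R_\ell)_{jp}|^2\;\mathbb E|M_{pk}|^2 .$$

Insert (14), use (7) and (8), and sum the norms over $\ell$. We obtain

$$\|RM\|_+\leqslant2\|M\|_+\ \text{ for path matrices }M,\qquad\mathbb E\|F\|^2\leqslant C\sum_j|\xi_{jj}|^2 .\tag{15}$$

### III.4 The lower triangular part

By (11), $Z=\mathcal SW^0+\mathcal SW^>+\mathcal SW^<$. We show that each term has mean squared norm at most $CNA^2$.

The matrix $W^0$ is local and $\|W^0\|_+^2\leqslant3a$, so (13) handles the first term. Transposing and reversing the order of the indices exchanges the other two terms, up to sign, and preserves (7). It therefore suffices to treat $\mathcal SW^>$.

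Let $e_{jk}$ denote the matrix units, and set

$$c_{jkp}=\frac1{s_{jp}}-\frac1{s_{kp}},\qquad h_{kp}=\sum_{j<k}c_{jkp}\,t_{jp}\,\mathcal Se_{jk}\qquad(k<p).$$

The $h_{kp}$ are holomorphic polynomials in $T$. With $\partial_{kp}=\partial/\partial t_{kp}$, we split

$$\mathcal SW^>=\sum_{k<p}(\bar t_{kp}-s_{kp}\partial_{kp})h_{kp}+\sum_{k<p}s_{kp}\,\partial_{kp}h_{kp}.\tag{16}$$

**First sum.** The operator $\bar t_{kp}-s_{kp}\partial_{kp}$ is the Gaussian adjoint of $s_{kp}\bar\partial_{kp}$. Since the $h_{kp}$ are holomorphic, the mean squared norm of the first sum is exactly $\sum_{k<p}s_{kp}\mathbb E\|h_{kp}\|^2$.

The matrix $\mathcal Se_{jk}$ is supported in rows at most $j$ and columns at least $k$. It involves only variables $t_{il}$ with $l\leqslant j$ or $i\geqslant k$. For fixed $k<p$, the variables $(t_{jp})_{j<k}$ are therefore independent of the matrices $(\mathcal Se_{jk})_{j<k}$. The mean squared norm thus equals $\sum_{j<k}v_{jk}\,\mathbb E\|\mathcal Se_{jk}\|^2$, where

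$$v_{jk}=\sum_{p>k}\frac{(d_{jp}-d_{kp})^2}{d_{jp}d_{kp}}\leqslant d_{jk}\sum_{p>k}\Big(\frac1{d_{jp}}+\frac1{d_{kp}}\Big)\leqslant2A\,d_{jk}.$$

Apply (13) to the deterministic matrix with entries $\pm\sqrt{v_{jk}}$, and average over independent signs. This bounds the mean squared norm by $16NA^2$.

**Second sum.** The commutator $[X,h_{kp}]$ does not depend on $t_{kp}$. Differentiating it, and using $e_{kp}h_{kp}=0$, gives

$$\partial_{kp}h_{kp}=\mathcal S(h_{kp}e_{kp}).$$

Column $k$ of $\mathcal Se_{jk}$ solves $(X-\lambda_k)y=e_j$ within the first $k-1$ coordinates, where $e_j$ is the $j$-th basis vector. Hence

$$(\mathcal Se_{jk})_{ik}=\sum_{m\leqslant j}\frac{R_{im}L_{mj}}{\lambda_m-\lambda_k}.$$

The second sum in (16) is therefore $\mathcal S(R\Gamma)$, where $\Gamma$ is the path matrix

$$\Gamma_{mp}=\sum_{m\leqslant j<p}L_{mj}\,t_{jp}\,b_{mjp},\qquad b_{mjp}=\sum_{j<k<p}\frac{d_{kp}-d_{jp}}{d_{jp}\,(\lambda_m-\lambda_k)}.$$

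Use $|d_{kp}-d_{jp}|\leqslant d_{jk}\leqslant d_{mk}+d_{mj}$, with the convention $d_{mm}=0$. Then (7) gives $|b_{mjp}|\leqslant2A(1+d_{mj}/d_{jp})$.

Column $p$ of $T$ is independent of the $L_{mj}$ with $j<p$. By (14) and (8),

$$\mathbb E|\Gamma_{mp}|^2\leqslant\frac{4A^2}{a}\,d_{mp}+\frac{72A^2}{a^2}\sum_{m<j<p}\Big(\frac{d_{jp}}{d_{mj}}+\frac{d_{mj}}{d_{jp}}\Big)\leqslant CA\,d_{mp}.$$

Now (15) and (13) give $\mathbb E\|\mathcal S(R\Gamma)\|^2\leqslant CNA^2$.

We have shown that $\mathbb E\|Z\|^2\leqslant CNA^2$. With (10) and (15), averaging over $\lambda$ gives $\mathbb E\|\xi\|^2\leqslant CNA^2$. Proposition 7 follows. ∎

### III.5 Survival probability decay

*End of the proof of Theorem 1.* Choose a compact $E\subset K$ with $\mathrm{Cap}(E)\geqslant\mathrm{Cap}(K)/2$. For large $N$, the wavefunction (9) is supported in $\Omega_N(K)$. A cutoff at infinity shows that it lies in $H_0^1(\Omega_N(K))$. This proves the upper bounds on $\mathcal E_N$ and $\mathcal E_N^{\rm ov}$.

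Since $\mathrm{Cap}(E)\leqslant\operatorname{diam}E\leqslant2\varrho$, we also have

$$\mathbb E\|X\|^2\leqslant N\varrho^2+\sum_{j<k}s_{jk}\leqslant2N\varrho^2 .$$

Then (1) gives the upper bound in (4). ∎

*Proof of Corollary 2.* (a) Let $s<1$. The closure of $E^\varepsilon$ is covered by $O(\varepsilon^{-s})$ discs of radius $2\varepsilon$, so its analytic capacity is $O(\varepsilon^{1-s})$. The regular measure on $E$, convolved with the uniform law on a disc of radius $\varepsilon/2$, has Newtonian potential $O(\varepsilon^{s-1})$. Both sides of (4) are thus of the stated order.

For $s>1$, the regular measure has bounded potential, which gives the upper bound. Since $E$ has zero area, the closure of some $E^{\varepsilon_0}$ does not contain the unit disc. The lower bound for $\varepsilon\leqslant\varepsilon_0$ follows from (3).

(b) Let $h$ be the one-dimensional content of $\overline{E^\varepsilon}$. Frostman's lemma gives a measure of mass at least $ch$ on this set, with mass at most $u$ in every disc of radius $u$. Move it to nearest points of $E$ and convolve as above. The result has potential at most $C\log(1/\varepsilon)$. Hence

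$$\gamma(\overline{E^\varepsilon})\leqslant h\leqslant C\log(1/\varepsilon)\,\mathrm{Cap}(E^\varepsilon).\qquad∎$$

## IV. Free probability for large matrices

This section proves Theorem 3. Part (a) is the large-$N$ limit of the trial wavefunction. Part (b) needs a further argument, because the matrices approximating $x$ come with no bound on their classical Fisher information. We write $\operatorname{tr}=\frac1N\operatorname{Tr}$.

### IV.1 Operators with thin spectrum

Let $X=\Lambda+T$ have the law given by (9). The matrix $\Lambda$ is within $O(1/N)$ of a deterministic matrix. The entries of $T$ are independent Gaussians with variances at most $C_E/N$.

Gaussian concentration and the usual norm bound give three facts:

- the operator norm of $X$ has moments bounded uniformly in $N$;
- normalised traces of $*$-polynomials in $X$ have vanishing variance;
- for fixed $m$, the $m$ consecutive diagonal blocks of $T$ of size about $N/m$ have operator norm at most $C'_E/\sqrt m$, with probability tending to one.

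Along a subsequence, the $*$-moments therefore converge to those of an embeddable operator $x$.

Integration by parts gives $\mathbb E\operatorname{Tr}\otimes\operatorname{Tr}(\partial P)=\mathbb E\operatorname{Tr}(\xi^*P)$ for $P=P(X,X^*)$. By Cauchy–Schwarz,

$$|\mathbb E\operatorname{tr}\otimes\operatorname{tr}(\partial P)|^2\leqslant\Phi(\psi)\,\mathbb E\operatorname{tr}(P^*P).$$

In the limit this is (5), so $\Phi(x)\leqslant C\,\mathrm{Cap}(E)^{-2}$.

For $z\notin E$, choose $m$ with $C'_E/\sqrt m<\frac12\operatorname{dist}(z,E)$. With probability tending to one, the $m$ diagonal blocks of $X-z$ have uniformly bounded inverses. The same then holds for the block triangular matrix $X-z$. Thus $|x-z|$ is bounded below, and $x-z$ is invertible because the algebra is finite. This proves Theorem 3(a). ∎

### IV.2 Regularisation and invariant projections

Let $x$ be the limit of uniformly bounded deterministic matrices $Y_N$, and assume $\Phi(x)<\infty$. Let $\mathsf c$ be a standard circular element free from $x$, and let $G_N$ be a Ginibre matrix with entries of variance $1/N$. For $t>0$, put

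$$x_t=x+\sqrt t\,\mathsf c,\qquad X_N=Y_N+\sqrt t\,G_N,\qquad\mu_t=\mu_{x_t}.$$

Almost surely, the pairs $(Y_N,G_N)$ are bounded and converge jointly in $*$-moments to $(x,\mathsf c)$. We use four known results.

1. The conditional expectation $\xi_t$ of $\mathsf c/\sqrt t$ onto $W^*(x_t)$ satisfies $\tau(\xi_t^*\xi_t)=\Phi(x_t)\leqslant\Phi(x)$ (Voiculescu [9]).
2. The eigenvalue distribution of $X_N$ converges weakly to $\mu_t$ almost surely, and $\mu_t\to\mu_x$ weakly as $t\to0$ (Śniady [12]).
3. The measure $\mu_t$ has a density bounded by $1/(\pi t)$ (Belinschi, Yin and Zhong [13]). In particular, $\mathfrak g_{\mu_t}$ is continuous.
4. Let $y$ belong to a $\mathrm{II}_1$ factor and let $Q$ be a Borel set. There is a largest $y$-invariant projection $P_Q$ such that the restriction of $y$ has Brown measure concentrated on $Q$. It has trace $\mu_y(Q)$ and belongs to $W^*(y)$ (Haagerup and Schultz [15]).

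We apply the last result to $y=x_t$. By maximality, $P_Q$ increases with $Q$ and is determined by the $*$-distribution of $x_t$.

**Lemma 8.** *If $Q$ is a finite union of squares, then $\tau(\xi_t^*P_Q)=\int_Q\mathfrak g_{\mu_t}\,d\mu_t$.*

*Proof.* Choose smooth functions $0\leqslant\varphi_N\leqslant1$, equal to $\mathbf 1_Q$ outside the $N^{-1/2}$-neighbourhood of $\partial Q$, with gradient $O(N^{1/2})$. Mark each eigenvalue of $X_N$ independently with probability $\varphi_N(\lambda_j)$. Let $P_N$ be the orthogonal projection onto the span of the marked eigenvectors.

In Schur coordinates, $P_N$ is the projection onto the first $k$ basis vectors, with weight

$$\binom Nk\prod_{j\leqslant k}\varphi_N(\lambda_j)\prod_{j>k}\big(1-\varphi_N(\lambda_j)\big).$$

Multiply this weight by $|\Delta|^2e^{-N\|X-Y_N\|^2/t}$. The derivative $\partial/\partial\lambda_j$ of the product has integral zero. Summing over $j\leqslant k$ and over $k$ gives

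$$t^{-1/2}\,\mathbb E\operatorname{tr}(G_N^*P_N)=\frac1{N^2}\,\mathbb E\sum_j\Big(\varphi_N(\lambda_j)\,g_j+\frac{\partial\varphi_N}{\partial z}(\lambda_j)\Big).\tag{17}$$

*Right-hand side.* The derivative term is $O(N^{-1/2})$. For $\varphi\in C_c^\infty(\mathbb C)$,

$$\frac1{N^2}\sum_j\varphi(\lambda_j)g_j=\frac1{2N^2}\sum_{j\neq k}\frac{\varphi(\lambda_j)-\varphi(\lambda_k)}{\lambda_j-\lambda_k}\longrightarrow\int\varphi\,\mathfrak g_{\mu_t}\,d\mu_t .$$

The convergence is bounded, because the kernel is bounded, and it holds because $\mu_t$ has no atoms.

The law of $X_N$ has $\Phi=1/t$. By (6) and Cauchy–Schwarz, replacing $\varphi_N$ by $\varphi$ costs at most $t^{-1/2}\|\mathbf 1_Q-\varphi\|_{L^2(\mu_t)}+o(1)$. The right-hand side of (17) therefore tends to $\int_Q\mathfrak g_{\mu_t}d\mu_t$.

*Left-hand side.* Fix a realisation for which the almost sure convergences hold. Since $\mu_t(\partial Q)=0$, the marked and unmarked eigenvalue measures tend to $\mu_t|_Q$ and $\mu_t|_{Q^c}$.

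In any tracial ultraproduct of the matrix algebras, the sequence $(P_N)$ defines an $x_t$-invariant projection $p$ of trace $\mu_t(Q)$. Let $\mu'$ and $\mu''$ be the Brown measures of the two diagonal blocks of $x_t$, with masses $\tau(p)$ and $1-\tau(p)$. Then $\mu'+\mu''=\mu_t$ [16].

Apply the inequality $\log u\leqslant\frac12\log(u^2+\eta^2)$ to the singular values of each diagonal block of $X_N-z$. Integrate against a nonnegative test function of $z$, pass to the limit in $N$, and let $\eta\to0$. The logarithmic potentials of $\mu_t|_Q$ and $\mu_t|_{Q^c}$ are then almost everywhere at most those of $\mu'$ and $\mu''$.

The two sums of potentials agree, so both inequalities are equalities. Hence $\mu'=\mu_t|_Q$. Maximality gives $p\leqslant P_Q$, and equality of traces gives $p=P_Q$.

The ultrafilter was arbitrary, so $\operatorname{tr}(G_N^*P_N)\to\tau(\mathsf c^*P_Q)$ almost surely. These variables are bounded in $L^2$, so their expectations converge too. Finally, $P_Q\in W^*(x_t)$ implies $t^{-1/2}\tau(\mathsf c^*P_Q)=\tau(\xi_t^*P_Q)$. ∎

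### IV.3 Curvature of the Brown measure

Cover the support of $\mu_t$ by small disjoint squares $Q_1,Q_2,\dots$. The increments of the projections $P_{Q_1\cup\dots\cup Q_l}$ are orthogonal projections with traces $\mu_t(Q_l)$. Lemma 8 and Bessel's inequality give

$$\sum_{l:\ \mu_t(Q_l)>0}\frac1{\mu_t(Q_l)}\Big|\int_{Q_l}\mathfrak g_{\mu_t}\,d\mu_t\Big|^2\leqslant\Phi(x_t)\leqslant\Phi(x).$$

Refining the squares yields the free counterpart of (6):

$$\int|\mathfrak g_{\mu_t}|^2\,d\mu_t\leqslant\Phi(x).\tag{18}$$

To localise it, we use Melnikov's identity [18]. If $\mathcal R$ is the circumradius of three distinct points, then

$$\sum_{\sigma\in S_3}\frac1{(z_{\sigma(1)}-z_{\sigma(3)})\,\overline{(z_{\sigma(2)}-z_{\sigma(3)})}}=\frac1{\mathcal R(z_1,z_2,z_3)^2}.$$

For a compactly supported measure $\mu$ with bounded density, Fubini's theorem therefore gives

$$\int|\mathfrak g_\mu|^2d\mu=\frac16\iiint\mathcal R^{-2}\,d\mu^{\otimes3}.$$

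This quantity can only decrease when $\mu$ is restricted to a subset.

Let $\mu$ be the restriction of $\mu_t$ to $\overline{E^\varepsilon}$, and let $m$ be its mass. Partial fractions give $\mathfrak g_\mu^2=\mathfrak g_\nu$ with $d\nu=2\mathfrak g_\mu\,d\mu$. By (18) and the monotonicity just noted, $\|\nu\|\leqslant2\sqrt{m\,\Phi(x)}$. Lemma 5 then gives

$$\mu_t(\overline{E^\varepsilon})^3\leqslant C\,\Phi(x)\,\gamma(\overline{E^\varepsilon})^2 .$$

Let $t\to0$, using $\mu_x(E)\leqslant\liminf\mu_t(E^\varepsilon)$, and then let $\varepsilon\to0$. This proves Theorem 3(b). ∎

## Conclusion

The fermion mapping of the Hermitian boundary problem survives in the plane as an inequality. It leads to analytic capacity, which gives the order of the confinement energy of the planar Dyson gas. Newtonian capacity plays the same role for matrices with bounded mean overlap. The unrestricted matrix problem lies between the two. This is enough to locate the critical dimension at one, both for survival exponents and for Brown measures of embeddable operators with finite free Fisher information.

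We have not identified the exact capacity for the unrestricted problem. For the $\varepsilon$-neighbourhood of a unit segment, our bounds on $\mathcal E_N$ are of order $1$ and $\log^2(1/\varepsilon)$. A related open question is whether $\Phi(x)$ can be finite for a non-normal operator with real spectrum.

Other questions left open are the existence of the limit of $\beta_N(K)/N^2$, the case of real matrices, and the removal of embeddability from Theorem 3(b).
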